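# On recovering a sparse random graph from partially observed final opinions of the Friedkin-Johnsen model

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies when the final opinions of the Friedkin-Johnsen (FJ) model determine the whole underlying network, including the agents who are never observed. The network has $n$ agents and independent links, whose probabilities lie between $d/n$ and a constant multiple of $d/n$, where $(1+\varepsilon)\log n\le d=n^{o(1)}$. The data are the influences of $n^{\alpha}$ partially stubborn agents on the final opinions of $n^{\beta}$ polled agents, with worst-case error $n^{-\gamma}$. Both sets are fixed before the graph is drawn. It is shown that if $\alpha+\beta>1$ and $\gamma>2-\alpha-\beta$, a polynomial-time algorithm recovers the graph exactly with high probability, up to the names of the hidden agents. Link weights and stubbornness may be unknown and heterogeneous within constant bounds. If either inequality is strictly reversed, no estimator can do so.

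## I. Introduction

In the Friedkin-Johnsen (FJ) model [1], each agent repeatedly mixes its initial opinion with the current opinions of its neighbors. Predicting the outcome requires the network, which is rarely available. One remedy is to model the network as a random graph and replace it by its expectation. Wang, Xing and Johansson [2] justify this when a partially stubborn community is well connected to the other agents, and related concentration results appear in [3], [4]. These results say that the realized graph leaves only a small trace in the final opinions. They do not say how much information that trace contains.

Networks can be identified from final opinions by sparse regression when the opinions of all agents are recorded [5], [6]. Hidden agents make the problem much harder. The convex method of [7] finds the graph among the observed nodes and the number of latent variables, but not the hidden links. The inverse theory of [8] concerns circular planar networks. The method of [9] recovers hidden nodes under large girth and correlation decay.

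The closest work is that of Anandkumar, Hassidim and Kelner [10], on random graphs of constant average degree. They measure delays along shortest paths between all pairs of participants. About $n^{5/6}$ participants give a sublinear edit distance, and about $n^{11/12}$ give consistent recovery if second shortest paths are measured too. Recovery is impossible with fewer than about $\sqrt n$.

In this paper, we observe one block of the FJ influence matrix, whose columns are $n^\alpha$ partially stubborn agents and whose rows are $n^\beta$ polled agents. This raises three difficulties:

- Each entry sums over all walks, and long walks create a background that can be polynomially larger than the signal.
- If the two sets are disjoint, nothing is measured between two members of the same set.
- Exact recovery must also succeed at every short cycle.

We settle the problem at the level of exponents, for comparable link probabilities and expected degrees between $(1+\varepsilon)\log n$ and $n^{o(1)}$. The graph can be recovered in polynomial time if
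$$\alpha+\beta>1\quad\text{and}\quad\gamma>2-\alpha-\beta,\tag{1}$$
where $n^{-\gamma}$ bounds the entrywise error (Theorem 1). If $\alpha+\beta<1$, not even a positive fraction of the links can be recovered. If $\gamma<2-\alpha-\beta$, worst-case errors prevent exact recovery (Theorem 2). So only the *product* of the two set sizes matters. In particular, $n^{0.51}$ partially stubborn leaders reveal the entire network through their own opinions alone (Corollary 1).

Several ingredients are classical. Taking logarithms of correlations as distances, and using only short distances, comes from phylogenetics [11] and is used in [9]; see also [10]. Representing a hidden point by its distances to the boundary is standard in geometric inverse problems [12]. We also use loop erasure [13]. The main new steps are the removal of the background without correlation decay (Lemmas 5 and 6), and a search through the hidden graph that uses only distances *between* the two sets (Lemma 7).

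Section II collects preliminaries and Section III states the problem. Section IV contains the results and proofs, and Section V gives examples.

**Notation.** We write $a\wedge b$ and $a\vee b$ for the minimum and maximum, and $\operatorname{med}$ for a median. If more than half of a list lies in an interval, so does its median. "With high probability" (whp) means with probability tending to $1$, and $n$ is always taken large. Positive constants $c,C$ depend only on fixed parameters and may change between lines. The relation $a\asymp b$ means $cb\le a\le Cb$. Inequalities between vectors or matrices are entrywise. A path has no repeated node.

## II. Preliminaries

### A. Random graph model

Let $\mathcal V=\{1,\dots,n\}$, and let $\Psi=[\psi_{ij}]$ be a symmetric matrix of probabilities with zero diagonal. A realization $\mathcal G$ of $\mathrm{RG}(\mathcal V,\Psi)$ contains each link $\{i,j\}$ independently with probability $\psi_{ij}$. Its adjacency matrix is $A$. The graph $\mathcal G-v$ is obtained by deleting agent $v$.

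### B. FJ model

Give the links symmetric positive weights $W=[w_{ij}]$. Put $d_i=\sum_jw_{ij}$ and $D=\operatorname{diag}(d_i)$. With stubbornness matrix $\Theta=\operatorname{diag}(\theta_i)$, the FJ model is
$$\mathbf x(t+1)=(I-\Theta)D^{-1}W\mathbf x(t)+\Theta\mathbf x(0).$$
If $\mathcal G$ is connected and $\Theta\ne0$, then by [16]
$$\mathbf x(\infty)=P\mathbf x(0),\qquad P=\big(I-(I-\Theta)D^{-1}W\big)^{-1}\Theta,$$
and the influence matrix $P$ is stochastic.

### C. Standard estimates

**Lemma 1 (Chernoff).** *Let $X$ be a sum of independent Bernoulli variables with mean $\mu$. For $t>0$ and $0<a<1$,*
$$\mathbb P(X\ge t)\le(e\mu/t)^t,\qquad \mathbb P(X\le a\mu)\le e^{-(1-a+a\log a)\mu}.$$

**Lemma 2.** *(a) (Diameter [14].) If $(1+\varepsilon)\log n\le d=n^{o(1)}$, then whp the Erdős–Rényi graph $G(n,d/n)$ is connected and has diameter $(1+o(1))\log n/\log d$.*

*(b) (Cheeger inequality [15].) Suppose the weight of every cut $(U,U^c)$ is at least $\Phi\,(\sum_{i\in U}d_i\wedge\sum_{i\notin U}d_i)$. Then the second largest eigenvalue of $D^{-1/2}WD^{-1/2}$ is at most $1-\Phi^2/2$.*

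## III. Problem formulation

Fix $\varepsilon\in(0,1]$, $\kappa\ge2$, $\alpha,\beta\in(0,1]$ and $\gamma>0$.

**Assumption 1.** For $i\ne j$, $d/n\le\psi_{ij}\le\kappa d/n$, where $(1+\varepsilon)\log n\le d=n^{o(1)}$.

**Assumption 2.** The set $\mathcal S$ of probed agents and the set $\mathcal O$ of polled agents are deterministic, with $|\mathcal S|=n^{\alpha+o(1)}$ and $|\mathcal O|=n^{\beta+o(1)}$. They may overlap or coincide.

**Assumption 3.** Link weights lie in $[1,\kappa]$. All agents have $0\le\theta_i\le1-1/\kappa$, and those in $\mathcal S$ have $\theta_i\ge1/\kappa$. Within these bounds, $W$ and $\Theta$ may depend arbitrarily on $\mathcal G$.

Assumption 1 allows stochastic block models with any number of communities. We call the setting of [2] the *homogeneous model*: $W=A$, with $\theta_i=\theta$ on $\mathcal S$ for a fixed $\theta\in(0,1)$, and $\theta_i=0$ elsewhere.

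Raising the initial opinion of $s$ by one unit raises the final opinion of $u$ by $P_{us}$. The block $P_{\mathcal{OS}}$ can therefore be measured in $|\mathcal S|+1$ discussions. A *valid observation* is any matrix $\hat P$ with
$$|\hat P_{us}-P_{us}|\le n^{-\gamma},\qquad u\in\mathcal O,\ s\in\mathcal S .$$

**Problem.** Determine for which $(\alpha,\beta,\gamma)$ one can *recover* $\mathcal G$ from every valid observation. To recover $\mathcal G$ means to output an isomorphic copy in which the agents of $\mathcal S\cup\mathcal O$ are correctly labeled.

Throughout, we write
$$\ell=\frac{\log n}{\log d},\qquad \xi=2-\alpha-\beta .$$
Then $\ell\to\infty$ and $\ell=o(\log n)$. Hence $(Cd)^{a\ell+O(1)}=n^{a+o(1)}$ for fixed $a$ and $C>0$, which we use repeatedly.

## IV. Main results

Subsections A–D treat the region (1). Decreasing $\gamma$ only enlarges the set of valid observations, so there we may assume $\gamma<1$. Fix $\sigma>0$ with
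$$\xi+30\sigma\le\gamma\le1-3\sigma,\tag{2}$$
and set $K=\lceil3/\sigma\rceil$ and $k=6K^2+1$.

### A. Paths in the random graph

**Lemma 3.** *Under Assumptions 1 and 2, the following hold whp.*

*(a) Every agent has at most $6\kappa d$ neighbors. At least $cd|U|$ links leave each set $U$ with $|U|\le n/2$. The diameter $J$ is at most $(1+o(1))\ell$. This part needs only Assumption 1.*

*(b) Any two agents are joined by at most $2^K$ paths with at most $(1-\sigma)\ell$ links.*

*(c) For every agent $z$ and every $r\le\ell$, at most $n^{o(1)}(1+n^{\alpha-1}d^r)$ members of $\mathcal S$ lie within $r$ links of $z$. The same holds for $\mathcal O$, with $\beta$ in place of $\alpha$.*

*Proof.* (a) The degree bound follows from Lemma 1. Choose $a_0>0$ so small that $1-a_0+a_0\log a_0\ge(1+\varepsilon/4)/(1+\varepsilon/3)$. Lemma 1 then gives
$$\mu\ge j(1+\varepsilon/3)\log n\ \Longrightarrow\ \mathbb P(X\le a_0\mu)\le n^{-j(1+\varepsilon/4)}.\tag{3}$$
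The number of links leaving a set of size $j$ has mean at least $j(n-j)d/n$. For $j\le\varepsilon n/4$, apply (3) and sum over at most $n^j$ sets. For $\varepsilon n/4<j\le n/2$, the failure probability is at most $e^{-cnd}$, and there are at most $2^n$ sets. Finally, $\mathcal G$ can be coupled to contain $G(n,d/n)$, so Lemma 2(a) bounds $J$.

(b) Let $r=\lfloor(1-\sigma)\ell\rfloor$, and consider the union of all paths with at most $r$ links between two agents. Symmetric difference with one fixed path maps these paths injectively into the cycle space of the union. If there are more than $2^K$ paths, this space has dimension greater than $K$.

Add the paths one at a time. Each contributes *ears*: subpaths whose ends are already present and whose links and interior nodes are new. Each ear raises the dimension by one. So $\mathcal G$ contains a path with $K$ successively attached ears, each piece having at most $r$ links.

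The expected number of choices for the path is at most $n^2$. Each ear multiplies the expected count by at most
$$((K+1)(r+1))^2\sum_{j=1}^r n^{j-1}(\kappa d/n)^j\le n^{-\sigma+o(1)}.$$
The total is at most $n^{2-\sigma K+o(1)}=o(1)$.

(c) Run breadth-first search from $z$. When an agent is processed, expose its links to the undiscovered agents. Under the degree bound, the ball of radius $r$ is found after processing at most $(6\kappa d)^r$ agents. The number of members of $\mathcal S$ discovered during that many steps is dominated by a binomial variable with mean
$$\mu\le(6\kappa d)^r|\mathcal S|\kappa d/n\le n^{\alpha-1+o(1)}d^r .$$
By Lemma 1, it exceeds $6\mu+6\log n$ with probability at most $n^{-4}$. Sum over $z$ and integer $r$. The proof for $\mathcal O$ is identical. ∎

Fix an agent $v$, and count links in $\mathcal G-v$. The *cloud* of $y\ne v$ consists of $y$ itself, the members of $\mathcal S$ within $(1-\alpha+6\sigma)\ell$ links of $y$, and the members of $\mathcal O$ within $(1-\beta+6\sigma)\ell$ links of $y$. Write $y\sim_vz$ if the clouds of $y$ and $z$ are within $(\xi+11\sigma)\ell$ links of each other. This relation is symmetric, reflexive and determined by $\mathcal G-v$.

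**Lemma 4.** *Under Assumptions 1 and 2 and condition (2), whp the following hold for every $v$.*

*(a) At least $3kK^2$ neighbors of $v$ lie within $(1-\alpha+\sigma)\ell$ links of $\mathcal S\setminus\{v\}$ in $\mathcal G-v$. The same holds for $\mathcal O$, with $\beta$ in place of $\alpha$.*

*(b) For every $z\ne v$, at most $K$ neighbors $y$ of $v$ satisfy $y\sim_vz$.*

*Proof.* (a) In $\mathcal G-v$, expose successively the sets $U_j$ of agents at distance $j$ from $U_0=\mathcal S\setminus\{v\}$. While at least $\varepsilon n/4$ agents are unreached, $|U_{j+1}|$ is conditionally a sum of independent Bernoulli variables with mean at least
$$\frac{\varepsilon n}4\big(1-e^{-d|U_j|/n}\big)\ge\frac\varepsilon8\,(n\wedge d|U_j|).$$
By Lemma 1 and induction, all these steps satisfy $|U_{j+1}|\ge\frac{\varepsilon}{16}(n\wedge d|U_j|)$, except with probability at most $n\exp(-n^{\alpha/2})$.

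From step $\lceil(1-\alpha+\sigma/2)\ell\rceil$ on, such layers have size at least $\varepsilon n/16$, and this can happen at most $16/\varepsilon$ times. So at least $(1-\varepsilon/4)n-1$ agents are reached within $(1-\alpha+\sigma)\ell$ steps.

The links of $v$ are independent of $\mathcal G-v$. Its number of reached neighbors therefore has conditional mean at least $(1+\varepsilon/3)\log n$. By (3), this number exceeds $a_0\log n$ with probability $1-o(1/n)$. Sum over $v$, and argue in the same way for $\mathcal O$.

(b) Let $X=\{y:y\sim_vz\}$. On the event of Lemma 3, the cloud of $z$ has at most $n^{6\sigma+o(1)}$ members. Within $(\xi+11\sigma)\ell$ links of each member there are:

- at most $n^{\xi+11\sigma+o(1)}$ agents;
- at most $n^{1-\beta+11\sigma+o(1)}$ members of $\mathcal S$, each within $(1-\alpha+6\sigma)\ell$ links of at most $n^{1-\alpha+6\sigma+o(1)}$ agents;
- the corresponding number of members of $\mathcal O$, with $\alpha$ and $\beta$ exchanged.

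Thus $|X|\le n^{\xi+23\sigma+o(1)}\le n^{1-2\sigma}$.

Now condition on any $\mathcal G-v$ for which $|X|\le n^{1-2\sigma}$. The probability that $v$ has more than $K$ neighbors in $X$ is at most $(\kappa dn^{-2\sigma})^{K+1}\le n^{-3}$. Sum over $v$ and $z$. ∎

### B. From influences to distances

This subsection is deterministic, on the event of Lemma 3. All bounds are uniform over $W$ and $\Theta$ satisfying Assumption 3. Define
$$m_i=\frac{d_i}{1-\theta_i}\asymp d,\qquad\tilde D=\operatorname{diag}(m_i),\qquad N=\tilde D^{-1/2}W\tilde D^{-1/2}.$$
Then
$$P_{is}=m_i^{-1/2}\,[(I-N)^{-1}]_{is}\,m_s^{1/2}\theta_s.\tag{4}$$
Give each link $\{i,j\}$ the *length* $-\log_dN_{ij}=1+O(1/\log d)$, and let $\rho$ be the resulting shortest-path metric. Thus $d^{-\rho(i,j)}$ is the largest product of entries of $N$ along a path from $i$ to $j$.

Let $N_0=D^{-1/2}WD^{-1/2}\ge N$. By Lemmas 2(b) and 3(a), its second largest eigenvalue is at most $1-c$. The same holds for $N$, by the min-max principle and
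$$\frac{\mathbf x^\top(\tilde D-W)\mathbf x}{\mathbf x^\top\tilde D\mathbf x}\ge\frac1\kappa\,\frac{\mathbf x^\top(D-W)\mathbf x}{\mathbf x^\top D\mathbf x}.$$
Put $H=(I+N)/2$ and $H_0=(I+N_0)/2$. Both are positive semidefinite. Choose an integer $t_0\asymp\log n$ such that the second largest eigenvalues of $H^{t_0}$ and $H_0^{t_0}$ are at most $n^{-3}$. With $\pi_i=d_i/\sum_jd_j\asymp1/n$, this gives
$$[H_0^{t_0}]_{ij}=\sqrt{\pi_i\pi_j}+O(n^{-3}).\tag{5}$$

The next lemma says that, apart from a rank-one background, an influence is governed by one shortest path.

**Lemma 5.** *There are nonnegative vectors $\mathbf y\in\mathbb R^{\mathcal V}$ and $\mathbf z\in\mathbb R^{\mathcal S}$, with $y_i\le n^\sigma y_j$ and $z_s\le n^\sigma z_{s'}$ for all indices, such that for $i\in\mathcal V$ and $s\in\mathcal S$,*
$$c\,d^{-\rho(i,s)}-n^{2\sigma-1}\le P_{is}-y_iz_s\le C\,d^{-\rho(i,s)}+n^{2\sigma-1}.$$

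*Proof.* Let $\lambda<1$ be the top eigenvalue of $N$, with positive unit eigenvector $\boldsymbol\phi$, and let $\nu=(1+\lambda)/2$. Put $T=\lceil2/\sigma\rceil t_0$ and $F=\frac12\sum_{t<T}H^t$. The spectral decomposition gives
$$(I-N)^{-1}=F+H^T(I-N)^{-1}=F+\frac{\nu^T}{1-\lambda}\boldsymbol\phi\boldsymbol\phi^\top+E,\tag{6}$$
where the entries of $E$ are $O(1/n)$.

**Step 1: the rank-one term.** Suppose $\nu^{t_0}<n^{-\sigma/2}$. Then $\nu^T\le1/n$, and $1-\lambda\ge c$ because $t_0=O(\log n)$. We absorb the rank-one term into $E$ and take $\mathbf y=0$ and $\mathbf z=0$.

Otherwise, (5) gives
$$\boldsymbol\phi=\nu^{-t_0}H^{t_0}\boldsymbol\phi\le n^{\sigma/2}H_0^{t_0}\boldsymbol\phi\le Cn^{\sigma/2-1}\|\boldsymbol\phi\|_1\mathbf 1 .$$
Every entry of $H^J$ is at least $(c/d)^J\ge n^{-1-o(1)}$, so also
$$\boldsymbol\phi\ge H^J\boldsymbol\phi\ge n^{-1-o(1)}\|\boldsymbol\phi\|_1\mathbf 1 .$$
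Hence $y_i=m_i^{-1/2}\phi_i$ and $z_s=\frac{\nu^T}{1-\lambda}m_s^{1/2}\theta_s\phi_s$ satisfy the ratio bounds.

**Step 2: lower bound on $F$.** Expanding the powers of $H$ gives $F=\sum_{j<T}b_jN^j$, where
$$b_j=\sum_{t<T}\binom tj2^{-t-1}=\mathbb P\big(\mathrm{Bin}(T,\tfrac12)>j\big).$$
A shortest path has $j=O(J)=o(T)$ links, and $b_j\ge1/2$ for such $j$. Therefore $F_{is}\ge d^{-\rho(i,s)}/2$.

**Step 3: upper bound on $F$.** We have $F\le\sum_{t<T}N^t$. For $-1\le x\le1-c$, it holds that $\sum_{t=2}^{T-1}x^t\le Cx^2$. Since $N_{jj}=0$, the spectral decomposition of $N_0$ gives
$$\sum_{t<T}[N^t]_{jj}\le1+T\pi_j+C[N_0^2]_{jj}\le1+C/d .$$

Decompose a walk from $i$ to $s$ into a closed walk up to its last visit to $i$, one link, a closed walk up to its last visit to the next node, and so on. The retained links form a path $p$, and the decomposition is injective. Write $N(p)$ for the product of entries of $N$ along $p$. Since $T=O(d)$,
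$$F_{is}\le(1+C/d)^T\sum_pN(p)\le C\sum_pN(p),$$
where $p$ ranges over the paths from $i$ to $s$ with fewer than $T$ links.

Let $r=\lfloor(1-\sigma)\ell\rfloor$. By Lemma 3(b), paths with at most $r$ links contribute at most $2^Kd^{-\rho(i,s)}$.

Split each longer path into an initial part and its last $r$ links. The matrix $\tilde D^{-1}W$ is substochastic and $m_j\asymp d$, so every power of $N$ has row sums at most $C$. Using Lemma 3(b) again, the longer paths contribute at most
$$\sum_{t<T}\sum_j[N^t]_{ij}\,2^K(C/d)^r\le n^{\sigma-1+o(1)}.$$

Substituting the three steps into (6) and (4) proves the lemma. ∎

The background can be removed without estimating $\mathbf y$ or $\mathbf z$. Put $\tau=n^{-\gamma}$ and $L=(\xi+10\sigma)\ell$. For $u\in\mathcal O$ and $s\in\mathcal S$, define
$$Z_{us}=\operatorname*{med}_{(u',s')\in\mathcal O\times\mathcal S}\Big[\hat P_{us}-\frac{\hat P_{us'}\hat P_{u's}}{\hat P_{u's'}+3\tau}\Big],\qquad\hat\rho(u,s)=-\log_d\big(Z_{us}\vee d^{-L}\big).\tag{7}$$

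**Lemma 6.** *For every valid observation, $|\hat\rho(u,s)-\rho(u,s)\wedge L|\le C/\log d$.*

*Proof.* Call two agents *far* if they are more than $(1-\sigma)\ell$ links apart. For a far pair, $d^{-\rho}\le n^{\sigma-1+o(1)}$. By Lemma 3(c), for a fraction $1-o(1)$ of the choices of $(u',s')$, the three pairs $(u,s')$, $(u',s)$ and $(u',s')$ are all far.

For such a choice, Lemma 5 and (2) give
$$\hat P_{us'}=y_uz_{s'}+e_1,\qquad\hat P_{u's}=y_{u'}z_s+e_2,\qquad\hat P_{u's'}+3\tau=y_{u'}z_{s'}+e_3,$$
with $|e_1|,|e_2|\le2\tau$ and $\tau\le e_3\le5\tau$. The fraction in (7) then differs from $y_uz_s$ by
$$\frac{y_uz_{s'}e_2+y_{u'}z_se_1+e_1e_2-y_uz_se_3}{y_{u'}z_{s'}+e_3}.$$
By the ratio bounds in Lemma 5, this has absolute value at most $13n^{2\sigma}\tau$. Hence
$$Z_{us}=P_{us}-y_uz_s+O(n^{2\sigma}\tau).$$
By (2), both $n^{2\sigma}\tau$ and $n^{2\sigma-1}$ are $o(d^{-L})$. Lemma 5 now gives $Z_{us}\vee d^{-L}\asymp d^{-\rho(u,s)}\vee d^{-L}$. Take logarithms. ∎

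### C. From distances to the graph

Call the members of $\mathcal S$ and $\mathcal O$ *terminals*, of two *types*. An agent in both sets counts once in each type. Let $h_{\mathcal S},h_{\mathcal O},\omega>0$ satisfy
$$L=h_{\mathcal S}+h_{\mathcal O}+6\omega,$$
and write $h_u$ for the value attached to the type of $u$.

A *leg* at $v$ is a path with at least one link from $v$ to a terminal $u$, of length at most $h_u+3\omega$. It is *short* if its length is at most $h_u$. Its *first step* is the neighbor of $v$ on it.

We say that $v$ *separates* $u$ and $z$ if
$$\rho(u,z)\wedge L=\big(\rho(u,v)+\rho(v,z)\big)\wedge L .$$
This is automatic when $z=v$. When the sum on the right is at most $L$, separation says that
$$\delta_v(u,z):=\rho(u,v)+\rho(v,z)-\rho(u,z)$$
vanishes.

**Lemma 7.** *Let a connected graph on $n$ nodes have a diameter of $J$ links and link lengths in $[1-\eta,1+\eta]$, where $\eta\le1/100$ and $6\eta(J+1)\le\omega-5$. Suppose that every node $v$ has the following two properties.*

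*(R) For each type, the short legs at $v$ ending in that type have at least $3kK^2$ different first steps.*

*(S) There is a symmetric reflexive relation $\sim_v$ on the other nodes, under which each node is related to at most $K$ neighbors of $v$. If a leg at $v$ has first step $y$ and end $u$, and $y\not\sim_vz$, then $v$ separates $u$ from $z$, and also from the end of every leg at $v$ with first step $z$.*

*Then the graph can be recovered in $n^{O(k)}$ operations from $h_{\mathcal S},h_{\mathcal O},\omega,k$ and any numbers $\hat\rho(u,u')$, given for terminals of opposite types, that are within $\eta$ of $\rho(u,u')\wedge L$.*

*Proof.* We repeatedly use one consequence of (S):

> (∗) Among legs at $v$ with distinct first steps, at most $K$ have an end that $v$ fails to separate from a given node.

Let $\chi=1$ on $\mathcal S$ and $\chi=-1$ on $\mathcal O$. A *profile of $v$ with offset $\zeta$* is a function $f$ on the terminals such that
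$$\rho(v,u)\wedge(h_u+3\omega)-3\eta\le f(u)-\chi(u)\zeta\le\rho(v,u)+3\eta.\tag{8}$$
The algorithm represents nodes by profiles. It does not know the offsets, but they will always satisfy $|\zeta|\le\omega-5$.

Call $u$ *near* for $f$ if $f(u)\le h_u+\omega$. By (8),
$$\rho(v,u)\le h_u+4\ \Longrightarrow\ u\text{ is near}\ \Longrightarrow\ \rho(v,u)\le h_u+2\omega.\tag{9}$$
For near terminals of opposite types, the offsets cancel in the computable quantity
$$\hat\delta(u,u')=f(u)+f(u')-\hat\rho(u,u'),$$
so $|\hat\delta-\delta_v|\le7\eta$.

**Step 1: profiles of terminals.** Let $v\in\mathcal S$. For $b\in\mathcal O$ put $f(b)=\hat\rho(v,b)$. For $a\in\mathcal S$ put
$$f(a)=\max\{\hat\rho(a,b)-f(b):\ b\in\mathcal O,\ f(b)\le h_{\mathcal O}+1\}.$$
The triangle inequality gives $f(a)\le\rho(v,a)+2\eta$. By (R) and (∗), some short leg at $v$ ends at a terminal $b\in\mathcal O$ that $v$ separates from $a$. This $b$ gives the lower bound in (8). So $f$ is a profile of $v$ with offset $0$. Members of $\mathcal O$ are treated symmetrically.

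**Step 2: testing equality.** Let $f$ and $f'$ be profiles of $v$ and $v'$. Compute
$$\max_{a\in\mathcal S}\big(f'(a)-f(a)\big)+\max_{b\in\mathcal O}\big(f'(b)-f(b)\big),\tag{10}$$
with both maxima restricted to terminals that are near for $f$. The offsets cancel between the two terms.

If $v=v'$, then (10) is at most $12\eta$, by (8) and (9). If $v\ne v'$, take one short leg at $v$ of each type whose end $v$ separates from $v'$. Both ends are near, and both are at least $1-\eta$ farther from $v'$ than from $v$. So (10) is at least $2-14\eta$. Comparing (10) with $1$ decides whether $v=v'$.

**Step 3: detecting a neighbor.** Let $f$ be a profile of $v$. Consider sets $\mathcal A\subseteq\mathcal S$ and $\mathcal B\subseteq\mathcal O$, each consisting of $k$ near terminals. Call the pair *admissible* if:

1. $|\hat\delta(a,b)-2|\le1/2$ for all $a\in\mathcal A$ and $b\in\mathcal B$;
2. no near terminal $z$ has $\hat\delta(z,u)>3$ for two different members $u$ of $\mathcal A\cup\mathcal B$ of the type opposite to $z$.

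Let the pair be admissible. By condition 1, $\delta_v(a,b)>0$ for all $a,b$, so no member equals $v$. Choose any shortest paths from $v$ to the members. By (9), they are legs.

*Claim. There is a neighbor $w$ of $v$ such that, in each of $\mathcal A$ and $\mathcal B$, all but at most $K^2$ of these paths have first step $w$ and continue with pairwise distinct second steps.*

Group the members of $\mathcal A$ by first step, and likewise those of $\mathcal B$. Fix $b\in\mathcal B$. Since $v$ separates no member of $\mathcal A$ from $b$, (∗) shows that $\mathcal A$ has at most $K$ groups. The same holds for $\mathcal B$.

Suppose two paths to members of $\mathcal A$ both begin with $v,w,y$. By (R) and (∗) at $y$, there is $b\in\mathcal O$ with
$$\rho(v,b)=\rho(v,y)+\rho(y,b)\le h_{\mathcal O}+3 .$$
This $b$ is near. Both members $a$ satisfy $\delta_v(a,b)\ge2\rho(v,y)\ge4-4\eta$, which contradicts condition 2. So second steps are distinct within each group of $\mathcal A$, and likewise of $\mathcal B$.

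Call a group *large* if it has at least $K+2$ members. Since $k>K(K+1)$, both sets have a large group. A large group with first step $w$ supplies at least $K+1$ legs at $w$ with distinct first steps.

Suppose large groups of $\mathcal A$ and $\mathcal B$ have first steps $w\ne w'$. By (∗), choose $b$ in the second group that $w'$ separates from $w$. Then choose $a$ in the first group that $w$ separates from $b$. All distances involved are at most $L$, so
$$\rho(a,b)=\rho(a,w)+\rho(w,w')+\rho(w',b).$$
It follows that
$$\delta_v(a,b)=\rho(v,w)+\rho(v,w')-\rho(w,w')\le1+3\eta,$$
which contradicts condition 1. So all large groups have the same first step $w$. In each set, the other groups and $w$ itself account for at most $(K-1)(K+1)+1=K^2$ members. This proves the claim.

Call the remaining members *regular*. Within each type, they are the ends of legs at $w$ with distinct first steps.

**Step 4: computing the profile of that neighbor.** Fix any $a_*\in\mathcal A$, and define
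$$g(z)=t+\operatorname*{med}_{b\in\mathcal B}\big[\hat\rho(z,b)-\hat\rho(a_*,b)\big]\qquad(z\in\mathcal S),$$
$$g(z)=\operatorname*{med}_{a\in\mathcal A}\big[\hat\rho(z,a)-g(a)\big]\qquad(z\in\mathcal O).$$
The constant $t$ is chosen so that $\operatorname{med}_{a\in\mathcal A}[g(a)-f(a)]=-1$. We show that $g$ is a profile of $w$ with offset $\zeta'=t-\rho(w,a_*)$.

Let $z\in\mathcal S$. All but at most $K^2+2K<k/2$ members $b\in\mathcal B$ are regular and are separated by $w$ from both $z$ and $a_*$. By (9), $\rho(a_*,w)+\rho(w,b)\le L$. For these $b$, the first bracket is therefore within $2\eta$ of
$$\big[\rho(w,z)\wedge\big(L-\rho(w,b)\big)\big]-\rho(w,a_*).$$
Since $L-\rho(w,b)\ge h_{\mathcal S}+3\omega$, this proves (8) on $\mathcal S$, with error $2\eta$.

Let $z\in\mathcal O$. More than half of the members $a\in\mathcal A$ are regular and are separated by $w$ from $z$. For these $a$, the second bracket is within $3\eta$ of $[\rho(w,z)\wedge(L-\rho(w,a))]-\zeta'$. This proves (8) on $\mathcal O$.

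Finally, a regular $a$ has $\rho(w,a)=\rho(v,a)-\rho(v,w)$. Hence $g(a)-f(a)$ is within $6\eta$ of $\zeta'-\zeta-1$. The choice of $t$ gives
$$|\zeta'-\zeta|\le6\eta.\tag{11}$$
So the error $3\eta$ does not accumulate from one node to the next. Only the offset drifts.

**Step 5: every neighbor is found.** Let $w$ be a neighbor of $v$. Choose $k$ short legs at $w$ of each type so that, under $\sim_w$:

- none of their first steps is related to $v$;
- no neighbor of $w$ is related to the first steps of two of the legs.

The first requirement excludes at most $K$ first steps, and each chosen leg excludes at most $K^2$ more. By (R), the legs can be chosen greedily. Let $\mathcal A$ and $\mathcal B$ be their ends.

By (S), $w$ separates these ends from each other and from $v$. They are therefore distinct and near, and $\delta_v(a,b)=2\rho(v,w)$. This gives condition 1.

For condition 2, suppose $z$ is near and $\hat\delta(z,u)>3$ for a chosen end $u$. Then
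$$\delta_w(z,u)\ge\delta_v(z,u)-2\rho(v,w)>0 .$$
So $z\ne w$, and $w$ does not separate $z$ from $u$. Fix a shortest path from $w$ to $z$, which is a leg by (9). By (S), its first step is related to the first step of the chosen leg to $u$. This can hold for only one $u$.

The pair is thus admissible. In Step 3 we may choose all the shortest paths through $w$, so Step 4 returns a profile of $w$.

**Step 6: the search.** Run breadth-first search from the profile of one terminal. At each stored profile, list all admissible pairs and compute their profiles by Step 4. Use Step 2 to recognize nodes already found, store the new ones, and record the links. By Steps 3–5, the nodes produced at $v$ are exactly its neighbors.

Every computed profile is at most $J+1$ steps from the start. By (11), its offset is at most $6\eta(J+1)\le\omega-5$ in absolute value, as required. Steps 1 and 2 then label the terminals. At most $n^{2k}$ pairs are examined at each of the $n$ nodes. ∎

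### D. Exact recovery

**Theorem 1.** *Let Assumptions 1 and 2 hold, with $\alpha+\beta>1$ and $\gamma>2-\alpha-\beta$. There is a deterministic algorithm with input $(\hat P,n,d,\alpha,\beta,\gamma)$ and the following property. With high probability over $\mathcal G$, it recovers $\mathcal G$ for all $W,\Theta$ satisfying Assumption 3 and all valid observations $\hat P$. It uses at most $n^{C}$ operations, where $C$ depends only on $\alpha,\beta,\gamma$.*

*Proof.* Work on the events of Lemmas 3 and 4, which involve only $\mathcal G$. Compute $\hat\rho$ by (7), and apply Lemma 7 with
$$h_{\mathcal S}=(1-\alpha+2\sigma)\ell,\qquad h_{\mathcal O}=(1-\beta+2\sigma)\ell,\qquad\omega=\sigma\ell,\qquad\eta=\sigma/20 .$$
Then $h_{\mathcal S}+h_{\mathcal O}+6\omega=L$ and $\eta\le1/100$. Since $J\le2\ell$, we also have $6\eta(J+1)\le\omega-5$. Link lengths are $1+o(1)$, and by Lemma 6 the error of $\hat\rho$ is $o(1)$.

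Property (R) follows from Lemma 4(a).

For (S), use the relation $\sim_v$ of Lemma 4(b). A leg has at most $(1-\alpha+6\sigma)\ell$ or $(1-\beta+6\sigma)\ell$ links, according to its type. Its end therefore lies in the cloud of its first step. A path of length at most $L$ has at most $(\xi+11\sigma)\ell$ links. So if $y\not\sim_vz$, every path of length at most $L$ between the clouds of $y$ and $z$ passes through $v$. This gives the required separation. ∎

**Remark 1.** The algorithm does not use $\Psi$, $W$ or $\Theta$. In the homogeneous model with known $\theta$, its output determines the entire matrix $P$, up to the names of the hidden agents. The distribution of all $n$ final opinions can then be predicted exactly from the initial opinions of $\mathcal S$.

### E. Both conditions are necessary

**Theorem 2.** *Consider the homogeneous model under Assumptions 1 and 2. Consider any estimator, which may know $\Psi$ and $\theta$ and have unlimited running time.*

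*(a) Let $\alpha+\beta<1$, and let $\hat P$ be $P_{\mathcal{OS}}$ rounded to multiples of $n^{-\gamma}$. Suppose the output has $n$ nodes and at most $\kappa nd$ links. For every fixed $\varepsilon'>0$, whp no relabeling of the output shares $\varepsilon'nd$ links with $\mathcal G$.*

*(b) Let $\alpha+\beta\ge1$ and $\gamma<2-\alpha-\beta$. Then whp there is a valid observation on which the output is not isomorphic to $\mathcal G$.*

Whp $\mathcal G$ has between $nd/4$ and $\kappa nd$ links, so part (a) also rules out exact recovery.

*Proof.* (a) The observation takes at most $(n^\gamma+2)^{|\mathcal S||\mathcal O|}=e^{o(n\log n)}$ values. Including relabelings, there are at most $e^{2n\log n}$ possible outputs. Each fixed output shares at most $\kappa^2d^2$ links with $\mathcal G$ in expectation. By Lemma 1, it shares at least $\varepsilon'nd$ links with probability at most $\exp(-(1-o(1))\varepsilon'nd\log n)$. Since $d\to\infty$, a union bound proves the claim.

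(b) We show that resampling the links of one agent is invisible at accuracy $n^{-\gamma}$. Choose a new $\sigma>0$ with $\gamma+3\sigma\le\xi$, and with $\sigma<1-\alpha$ if $\alpha<1$.

**Step 1: estimates at typical agents.** Work on the event of Lemma 3(a). Let $Q=(I+D^{-1}A)/2$ be the lazy random walk. By (5), $[Q^{t_0}]_{ij}=\pi_j+O(n^{-3})$. Call $y$ *good* if
$$\sum_{t<t_0}\sum_{s\in\mathcal S}[Q^t]_{ys}\le n^{\alpha-1+\sigma},\qquad\sum_{t<t_0}\sum_{u\in\mathcal O}[Q^t]_{yu}\le n^{\beta-1+\sigma}.$$
By stationarity of $\boldsymbol\pi$ and Markov's inequality, all but $n^{1-\sigma+o(1)}$ agents are good.

The matrix $QP-P$ vanishes in the rows outside $\mathcal S$, and its entries lie in $[-1,1]$. Telescoping gives $|[Q^{t_0}P-P]_{ys}|\le n^{\alpha-1+\sigma}$ for good $y$. Therefore, for good $y$ and $y'$,
$$|P_{ys}-P_{y's}|\le3n^{\alpha-1+\sigma}.\tag{12}$$

Next let $M=\tilde D-A$ and $R=(I+\tilde D^{-1}A)/2\le Q$. Then $M^{-1}=\frac12\sum_{t\ge0}R^t\tilde D^{-1}$. Moreover,
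$$R^{t_0+1}\mathbf 1\le Q^{t_0}\big(\mathbf 1-\tfrac\theta2\mathbf 1_{\mathcal S}\big)\le(1-c|\mathcal S|/n)\mathbf 1 .$$
So the row sums of the symmetric matrix $M^{-1}$ are at most $n^{1-\alpha+o(1)}$. For good $y$ and $u\in\mathcal O$, using $\alpha+\beta\ge1$, we obtain
$$0\le[M^{-1}]_{yu}\le\sum_{t<t_0}[Q^t]_{yu}+[Q^{t_0}M^{-1}]_{yu}\le n^{\beta-1+\sigma}+n^{-\alpha+o(1)}\le2n^{\beta-1+\sigma}.\tag{13}$$

**Step 2: resampling.** Choose an agent $x$ uniformly at random. Obtain $\mathcal G'$ by resampling all possible links of $x$, and mark its matrices with primes. Let $Y$ consist of $x$ and its neighbors in either graph. Whp $|Y|=O(d)$.

Given $\mathcal G$ as in Step 1, the expected number of members of $Y$ that are not good for $\mathcal G$ is at most $Cd\,n^{-\sigma+o(1)}=o(1)$. By symmetry, whp all members of $Y$ are good for both graphs.

With $\Gamma=\Theta\tilde D$, we have $MP=\Gamma$ and $M=D-A+\Gamma$. Hence
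$$[M(P-P')]_{ys}=\sum_{y'}(A'_{yy'}-A_{yy'})(P'_{ys}-P'_{y's})+(\Gamma'_{yy}-\Gamma_{yy})(P'_{ys}-I_{ys}).$$
Only indices $y,y'\in Y$ contribute.

If $\alpha<1$, good agents lie outside $\mathcal S$, so $\Gamma'=\Gamma$. Then (12) bounds the right side by $Cd\,n^{\alpha-1+\sigma}$. If $\alpha=1$, the same bound holds because the right side is $O(d)$. Multiplying by $M^{-1}$ and using (13) gives, whp,
$$\max_{u\in\mathcal O,\,s\in\mathcal S}|P_{us}-P'_{us}|\le Cd^2n^{-\xi+2\sigma}\le n^{-\gamma}.$$
So $P_{\mathcal{OS}}$ is a valid observation for both graphs.

**Step 3: conclusion.** Given $x$, its two degrees are independent sums of independent Bernoulli variables, with variance at least $d/2\to\infty$. They differ whp, so whp the two graphs have different numbers of links and are not isomorphic.

Let $\mathcal R$ be the set of connected graphs on which the estimator succeeds for every valid observation. We have shown that $\mathbb P(\mathcal G\in\mathcal R,\ \mathcal G'\in\mathcal R)\to0$. Given $x$ and $\mathcal G-x$, the two graphs are independent and identically distributed. Jensen's inequality therefore gives
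$$\mathbb P(\mathcal G\in\mathcal R)^2\le\mathbb P(\mathcal G\in\mathcal R,\ \mathcal G'\in\mathcal R)\to0.\qquad∎$$

## V. Examples

Consider the two-community block model of [2] in the sparse regime. The stubborn community $\mathcal V_s$ has $n^{\alpha+o(1)}$ members with fixed stubbornness $\theta\in(0,1)$. The link probabilities $p_s,p_r,p_{sr}$ satisfy Assumption 1. Taking $\mathcal S=\mathcal O=\mathcal V_s$ in Theorems 1 and 2 gives the following.

**Corollary 1.** *Suppose only the stubborn community is observed. If $\alpha>1/2$, its internal influences, known to accuracy $1/n$, determine the whole graph in polynomial time whp. If $\alpha<1/2$, no inverse-polynomial accuracy suffices.*

**Remark 2.** Here it is essential that the leaders listen to their followers, as they do in [2]. For $\theta=1$ the observed block is the identity matrix and carries no information.

**Example 1 (a very small poll).** Let $\mathcal S=\mathcal V_s$ contain a fixed fraction of the agents, and let $d=\log^2n$. Theorem 1 of [2] shows that whp $P$ is within $o(1)$, in spectral norm, of its counterpart for the expected graph. Nevertheless, the rows of $P$ belonging to $n^{0.01}$ polled agents, known to accuracy $1/n$, determine every link. At the other extreme, $n^{0.02}$ probed agents and $n^{0.99}$ polled agents suffice at the same accuracy.

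**Example 2 (passive data).** Suppose the initial opinions on $q$ issues are independent uniform signs, independent also of the network. Estimate $P_{us}$ by the average of $x_u(\infty)x_s(0)$ over the issues. By Hoeffding's inequality, $q\ge6n^{2\gamma}\log n$ issues give a valid observation whp. In the region (1), recovery then needs no intervention.

**Example 3 (electrical networks).** Read $W$ as conductances. Let $\Lambda$ be the response matrix on $\mathcal S$, that is, the Schur complement of $D-W$ onto $\mathcal S$. Choose $\theta_s=d/(d+d_s)$ on $\mathcal S$ and $\theta_i=0$ elsewhere. This satisfies Assumption 3 whp after enlarging $\kappa$, and it gives
$$P_{\mathcal{SS}}=d\,(dI+\Lambda)^{-1}.$$
An error of spectral norm $1/n$ in $\Lambda$ changes this matrix by at most $1/n$. So under Assumptions 1 and 2 with $\alpha>1/2$, the boundary response determines the hidden topology whp, for arbitrary conductances in $[1,\kappa]$.

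## VI. Conclusion

This paper studied the recovery of a sparse random graph with comparable link probabilities from one block of the FJ influence matrix. Up to factors $n^{o(1)}$, recovery requires $|\mathcal S||\mathcal O|\ge n$ and worst-case errors below $|\mathcal S||\mathcal O|/n^2$. A polynomial-time algorithm succeeds whenever both conditions hold with a polynomial margin.

The exponent of the running time is large, so the algorithm is not proposed as a practical method. It recovers the links but does not estimate the weights. The boundary cases of (1), bounded degrees and polynomially large degrees are not covered.
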